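\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning Task Relationships in Polynomial Time\\ without Assumptions on the Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output kernel learning infers the relationships between tasks from data, in the hope that each task will then need fewer examples than it would need alone. Existing polynomial-time guarantees of this kind require few groups of tasks or restrict the inputs. We give a deterministic algorithm that competes with every output kernel on every data sequence, at a price governed by the $\ell_1$-norm of the off-diagonal entries. It treats the output kernel entrywise and computes no eigendecomposition. If $T$ tasks form $K$ unknown groups, each separable with margin $1/B$, it makes $\tilde O(KB^2+TB^{4/3})$ mistakes, where independent learning may make $TB^2$. In contrast, the known entrywise regularizers with a closed-form dual, and all convex spectral regularizers, can need nearly $B^2$ examples per task to reach small hinge risk. We also prove that statistics which examine a bounded number of tasks at a time cannot improve the exponent $4/3$. Under an explicit average-case hypothesis, no polynomial-time learner can.
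\end{abstract}

\section{Introduction}

An output kernel is a positive semidefinite matrix $\Theta$ which determines how much each of $T$ tasks borrows from the others \cite{EMP05}. A good output kernel can greatly reduce the amount of data needed \cite{CCG10}. It is rarely known in advance, and several methods learn it together with the predictors \cite{AEP08,ZY10,DOGP11,CMPR15}. Jawanpuria, Lapin, Hein and Schiele \cite{JLHS15} argued that $\Theta$ should be sparse rather than of low rank. They found a class of regularizers for which the optimal $\Theta$ is an entrywise function of a Gram matrix $\rho$ of dual vectors, so that the semidefinite constraint costs nothing. Their evidence for a statistical benefit is experimental.

We ask how much of the benefit of a known sparse output kernel an efficient learner can recover. The basic case is a block matrix. Suppose that the inputs lie in the unit ball of a Hilbert space, that the tasks form $K$ groups, and that each group is separable with margin $1/B$. Independent Perceptrons make up to $TB^2$ mistakes. With the groups known, $KB^2$ mistakes suffice. Weighted majority over all $K^T$ assignments makes $O(KB^2+T\log K)$ mistakes in exponential time; see \cite{HPT20}. We know of no polynomial-time method that brings the cost per task down to $B^{2-c}$, for some $c>0$, for all $K$ and all inputs.

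The closest result is due to Goldman and Warmuth \cite{GW95}, for the problem of learning binary relations \cite{GRS93}. In our terms their inputs are the vectors of an orthonormal basis. They keep one weight for each pair of tasks and make $O(KB^2+TB\sqrt{\log K})$ mistakes. Herbster, Pasteris and Tse \cite{HPT20} allow general kernels, but compete with predictors that take the values $\pm1$ on the data, and their cost per task grows polynomially with $K$. Algorithms for mixed regression with batches \cite{KSSKO20,JSKDO23,DKKLP25} need Gaussian inputs, or conditioning and moment assumptions, and groups whose size grows with $K$. The risk bounds for the trace norm \cite{PM13} and for the non-convex sparse coding estimator \cite{MPR13} go below $B^2$ examples per task only if the input covariance has small spectral norm. The input covariance is also known to affect how few examples reveal a linear signal \cite{KV18}.

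In this paper we obtain a cost of $\tilde O(B^{4/3})$ per task for arbitrary, even adversarial, inputs. As in \cite{JLHS15}, everything is read off the entries of $\rho$. The difficulty is that, with $m$ correlated inputs per task, the off-diagonal entries of $\rho$ fluctuate on the same scale $m$ as the diagonal. Whitening each task with its own past inputs reduces this scale to $\sqrt m$. It also applies a different linear map to each task, which appears to destroy any shared predictor. Our main observation is that sequential whitening is exactly a reweighting of the original examples, and that the learner can choose its predictions so that all weights stay close to one. For a group of $g$ tasks with $m$ mistakes each, this gives $(gm/B)^2\lesssim gm+g^2\sqrt m$, hence $m\lesssim B^2/g+B^{4/3}$.

The paper makes four contributions: (a) an oracle inequality against all output kernels, for every input kernel and a general class of convex losses, which holds on all subsets of the tasks at once; (b) a polynomial-time algorithm attaining it, with the resulting mistake and excess risk bounds; (c) an unconditional proof that the regularizers of \cite{JLHS15} and all convex spectral regularizers have no comparable risk guarantee; (d) a matching lower bound for the exponent $4/3$. The last is unconditional for statistics of low degree in the tasks. Its extension to all polynomial-time learners rests on a hypothesis that we state but do not derive from a standard assumption.

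Section~\ref{sec:form} describes the setting and the whitening identity, and Section~\ref{sec:main} proves the oracle inequality. Section~\ref{sec:alg} summarizes the algorithm and its guarantees. Section~\ref{sec:lower} contains the lower bounds.

\section{The Online Output Kernel Learning Formulation}\label{sec:form}

We use the notation of \cite{JLHS15}. The input kernel $k$ has feature map $\psi$ and RKHS $H_k$, and satisfies $k(x,x)\le1$. There are $n\le N$ rounds, where $N\ge2$ is known. In round $i$ the learner receives an input $x_i$ and a task $t_i\in\{1,\dots,T\}$, predicts $\hat y_i\in[-1,1]$, and then sees a loss function $L_i=L(y_i,\cdot)$. The sequence is arbitrary. We assume that
\[
L_i:\R\to[0,\infty)\ \text{ is convex, $1$-Lipschitz, and has a zero in }[-1,1].
\]
This covers the hinge loss and, for labels in $[-1,1]$, the absolute, insensitive and Huber losses. Write $\psi_i=\psi(x_i)$, $I_r=\{i:t_i=r\}$, $n_r=|I_r|$, and $n_S=\sum_{r\in S}n_r$ for a set $S$ of tasks.

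A positive semidefinite matrix $\Theta$ indexed by $S$ defines the kernel $M((x,r),(z,s))=k(x,z)\Theta_{rs}$. Every $F\in H_M$ has the form $F(x,r)=\inner{w_r,\psi(x)}$. The regret is
\[
R_r(w)=\sum_{i\in I_r}\big(L_i(\hat y_i)-L_i(\inner{w,\psi_i})\big),\qquad R_S(F)=\sum_{r\in S}R_r(w_r).
\]
If $\Theta$ is known, suitably tuned online gradient descent in $H_M$ has regret
\begin{equation}\label{eq:known}
O\Big(\norm{F}_{H_M}\Big(\sum_{r\in S}\Theta_{rr}n_r\Big)^{1/2}\Big).
\end{equation}
We want to approach \eqref{eq:known} without knowing $\Theta$ or $S$. The output kernel enters our analysis only through the following inequality.

\begin{lemma}\label{le:dual}
Let $u_r=\sum_{i\in I_r}c_i\psi_i$ with $c_i\in\R$, and let $\rho_{rs}=\inner{u_r,u_s}$. Then
\[
\sum_{r\in S}\inner{w_r,u_r}\le\norm{F}_{H_M}\Big(\sum_{r,s\in S}\Theta_{rs}\rho_{rs}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The left side is the inner product of $F$ with $\sum_{i:t_i\in S}c_iM((x_i,t_i),\cdot)$, whose squared norm is $\sum_{r,s}\Theta_{rs}\rho_{rs}$. Apply the Cauchy--Schwarz inequality.
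\end{proof}

The dual variable of round $i$ is any $\alpha_i\in-\partial L_i(\hat y_i)$, with $\alpha_i=0$ if $L_i(\hat y_i)=0$. Our assumption on the loss gives
\begin{equation}\label{eq:signs}
|\alpha_i|\le1,\qquad L_i(\hat y_i)\le2,\qquad \alpha_i\hat y_i\le0\ \text{ if }|\hat y_i|=1.
\end{equation}
The dual vectors in \cite{JLHS15} are $\sum_{i\in I_r}\alpha_i\psi_i$. We first whiten each input, as in the second-order Perceptron \cite{CCG05}. For a parameter $\mu\in(0,1]$ and $i\in I_r$, put
\begin{equation}\label{eq:white}
v_i=\Big(\mathrm{Id}+\mu\sum_{j\in I_r,\,j<i}\alpha_j^2\,\psi_j\otimes\psi_j\Big)^{-1}\psi_i .
\end{equation}
This vector is known before the prediction is made, and $\norm{v_i}\le1$. Define
\[
u_r^i=\sum_{j\in I_r,\,j\le i}\alpha_jv_j,\qquad u_r=u_r^n,\qquad \rho_{rs}=\inner{u_r,u_s}.
\]

\begin{lemma}\label{le:white}
For every task $r$ the following hold.
\begin{enumerate}
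\item[(a)] $\sum_{i\in I_r}\alpha_i^2\inner{h,v_i}^2\le 2\norm{h}^2/\mu$ for all $h\in H_k$.
\item[(b)] $u_r=\sum_{j\in I_r}\omega_j\alpha_j\psi_j$, where $\omega_j=1-\mu\alpha_j\inner{\psi_j,u_r-u_r^j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be the inverse operator in \eqref{eq:white}, and let $P'$ be the same inverse with the term $j=i$ included. The Sherman--Morrison formula gives
\[
P-P'=\frac{\mu\alpha_i^2\,v_i\otimes v_i}{1+\mu\alpha_i^2\inner{\psi_i,P\psi_i}}\succeq\frac\mu2\,\alpha_i^2\,v_i\otimes v_i .
\]
The sum of the left sides over $i\in I_r$ telescopes and is at most $\mathrm{Id}$. This proves (a). Next, \eqref{eq:white} says that $v_i=\psi_i-\mu\sum_{j\in I_r,\,j<i}\alpha_j^2\inner{\psi_j,v_i}\psi_j$. Multiplying by $\alpha_i$, summing over $i\in I_r$ and exchanging the two sums gives (b).
\end{proof}

Part (a) bounds the total variance of a task in any direction, independently of $n_r$. Part (b) shows that $u_r$ is still a negative subgradient with respect to the original predictor, for a reweighted loss, provided that the weights $\omega_j$ are positive.

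\section{An Oracle Inequality from Entrywise Bounds on the Gram Matrix}\label{sec:main}

We now choose the predictions so that the weights $\omega_j$ stay close to one and the entries of $\rho$ stay small. Each of these quantities is controlled by a sum $\sum_i\alpha_ia_i$ in which $a_i$ is known before the $i$-th prediction. We call such a sequence $(a_i)$ a \emph{test}. There is one test for each pair of distinct tasks, and there are two for each $j\le N$. In round $i$, with $r=t_i$, their values are
\begin{equation}\label{eq:tests}
\begin{array}{lll}
\text{pair test }\{r,s\}: & a_i=\inner{u_s^{i-1},v_i} & \text{for } s\ne r,\\[2pt]
\text{point test }j: & a_i=\inner{\psi_j,v_i} & \text{for } j\in I_r,\ j<i,\\[2pt]
\text{length test }j: & a_i=\inner{u_r^{i-1}-u_r^{j-1},v_i} & \text{for } j\in I_r,\ j<i.
\end{array}
\end{equation}
All other tests have value zero in this round. Note that $|a_i|\le N$.

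We combine the tests by defensive forecasting \cite{VTS05}, with the multiplicative update of \cite{CMS07}. Fix $\epsilon\in(0,\frac12]$ and set
\[
E=\{\pm2^{-l}:1\le l\le\lceil\log_2(2N^2)\rceil\},\qquad
\Lambda=\log_2\Big(T+\Big(\tbinom T2+2N\Big)|E|\Big),\qquad
\mu=\frac{\epsilon^2}{25\Lambda}.
\]
Thus $\Lambda=O(\log(TN))$, and $\tilde O$ hides powers of $\Lambda$. Each test $\nu$ has a weight $p_{\nu,\eta}$ for each $\eta\in E$, and each task has a weight $q_r$. All weights start at one. Let $\sigma(z)=z$ if $|z|\le\frac12$ and $\sigma(z)=0$ otherwise. In round $i$, with $r=t_i$, we predict
\begin{equation}\label{eq:predict}
\hat y_i=\max\Big\{-1,\min\Big\{1,\frac{h_i}{\epsilon q_r}\Big\}\Big\},\qquad h_i=\sum_{\nu,\eta}p_{\nu,\eta}\,\sigma(\eta a_{\nu,i}),
\end{equation}
and then update
\begin{equation}\label{eq:update}
p_{\nu,\eta}\leftarrow p_{\nu,\eta}\big(1+\alpha_i\sigma(\eta a_{\nu,i})\big),\qquad q_r\leftarrow q_r(1-\epsilon\alpha_i\hat y_i).
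\end{equation}
All statements in this section refer to this rule and hold for every data sequence.

\begin{lemma}\label{le:tests}
(a) For every task, $-\sum_{i\in I_r}\alpha_i\hat y_i\le\epsilon n_r+\Lambda/\epsilon$.

(b) Let $(a_i)$ be one of the tests and let $n'\le n$. If $A\ge\max\{1,\max_{i\le n'}|a_i|\}$ and $Q\ge\sum_{i\le n'}\alpha_i^2a_i^2$, then
\[
\Big|\sum_{i\le n'}\alpha_ia_i\Big|\le3\sqrt{\Lambda Q}+4\Lambda A .
\]
\end{lemma}
\begin{proof}
In round $i$ the sum of all weights changes by $\alpha_i(h_i-\epsilon q_r\hat y_i)$. The bracket vanishes unless the prediction is clipped. In that case it has the sign of $\hat y_i=\pm1$, and the change is nonpositive by \eqref{eq:signs}. The weights are positive, so each is always at most $2^\Lambda\le e^\Lambda$.

We use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. Applied to the factors of $q_r$, it gives (a). Applied to the weights of the test with rates $\pm\eta\in E$, where $0<\eta\le1/(2A)$, it gives $|\sum_{i\le n'}\alpha_ia_i|\le\Lambda/\eta+\eta Q$. We may assume $A\le N$ and $0<Q\le N^3$. Then $\eta^*=\min\{1/(2A),\sqrt{\Lambda/Q}\}$ lies in $[1/(2N^2),1/2]$, so some $\eta\in E$ lies in $(\eta^*/2,\eta^*]$. This choice proves (b).
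\end{proof}

The point tests ensure that whitening costs little regret.

\begin{lemma}\label{le:regret}
For every task $r$ and every $w\in H_k$,
\[
(1+\epsilon)R_r(w)\le\inner{w,u_r}+6\epsilon n_r+\Lambda/\epsilon .
\]
\end{lemma}
\begin{proof}
For $j\in I_r$, the point test $j$ has $\sum_i\alpha_ia_i=\inner{\psi_j,u_r-u_r^j}$. By Lemma~\ref{le:white}(a), Lemma~\ref{le:tests}(b) applies with $A=1$ and $Q=2/\mu$. Hence
\[
|\omega_j-1|\le3\sqrt{2\Lambda\mu}+4\Lambda\mu=\tfrac{3\sqrt2}{5}\epsilon+\tfrac4{25}\epsilon^2\le\epsilon .
\]
Convexity gives $L_i(\hat y_i)-L_i(\inner{w,\psi_i})\le\alpha_i(\inner{w,\psi_i}-\hat y_i)$. Multiply by $\omega_i>0$ and sum over $I_r$. By Lemmas~\ref{le:white}(b) and \ref{le:tests}(a), the right side is at most $\inner{w,u_r}+2\epsilon n_r+\Lambda/\epsilon$. Since the losses are nonnegative, the left side is at least
\[
(1-\epsilon)\sum_{i\in I_r}L_i(\hat y_i)-(1+\epsilon)\sum_{i\in I_r}L_i(\inner{w,\psi_i})\ \ge\ (1+\epsilon)R_r(w)-4\epsilon n_r,
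\]
where the last step uses $L_i(\hat y_i)\le2$.
\end{proof}

The remaining tests force the off-diagonal entries of $\rho$ to be about the square root of the bound on the diagonal ones.

\begin{lemma}\label{le:gram}
For all tasks $r\ne s$,
\[
\rho_{rr}\le225\,\Lambda n_r,\qquad |\rho_{rs}|\le350\,\Lambda^{5/2}\epsilon^{-1}\sqrt{n_r+n_s}.
\]
\end{lemma}
\begin{proof}
Let $J$ be a set of $c\ge1$ consecutive elements of $I_r$ and put $u(J)=\sum_{i\in J}\alpha_iv_i$. We first show that
\begin{equation}\label{eq:block}
\norm{u(J)}\le15\sqrt{\Lambda c}.
\end{equation}
If $c\le\Lambda$, this follows from $\norm{u(J)}\le c$. Otherwise let $j=\min J$, let $z_i=u_r^i-u_r^{j-1}$, and let $A=\max\{1,\max_{i\in J}\norm{z_i}\}$. If $(a_i)$ is the length test $j$, then for $i'\in J$
\[
\norm{z_{i'}}^2=\sum_{i\in J,\,i\le i'}\big(2\alpha_ia_i+\alpha_i^2\norm{v_i}^2\big).
\]
Lemma~\ref{le:tests}(b) with $Q=cA^2$ gives $A^2\le c+6A\sqrt{\Lambda c}+8\Lambda A\le c+14A\sqrt{\Lambda c}$. Thus $A\le15\sqrt{\Lambda c}$, which proves \eqref{eq:block}. Taking $J=I_r$ bounds $\rho_{rr}$.

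The pair test $\{r,s\}$ has $\sum_i\alpha_ia_i=\rho_{rs}$. We cannot bound its variance directly by Lemma~\ref{le:white}(a), because $u_s^{i-1}$ changes with $i$. We use the dyadic decomposition of Rademacher and Menshov. Number the elements of $I_s$ from $1$ to $n_s$, and let $\mathcal J$ consist of the blocks with numbers in an interval $(b2^l,(b+1)2^l]\subseteq(0,n_s]$, for integers $b,l\ge0$. There are at most $\log_2N+1\le\Lambda$ block lengths. Hence every initial segment of $I_s$ is a disjoint union of at most $\Lambda$ blocks, and $\sum_{J\in\mathcal J}|J|\le\Lambda n_s$. By Cauchy--Schwarz, Lemma~\ref{le:white}(a) and \eqref{eq:block},
\[
\sum_{i\in I_r}\alpha_i^2\inner{u_s^{i-1},v_i}^2
\le\Lambda\sum_{J\in\mathcal J}\sum_{i\in I_r}\alpha_i^2\inner{u(J),v_i}^2
\le\frac{2\Lambda}\mu\sum_{J\in\mathcal J}\norm{u(J)}^2
\le\frac{11250\,\Lambda^4n_s}{\epsilon^2}.
\]
Lemma~\ref{le:white}(a) holds for all $h$ at once, so it does not matter that $u(J)$ may depend on later rounds. The same bound holds with $r$ and $s$ exchanged. We may assume $n_r+n_s\ge1$, and Lemma~\ref{le:tests}(b) with $Q=11250\Lambda^4\epsilon^{-2}(n_r+n_s)$ and $A=15\sqrt{\Lambda(n_r+n_s)}$ completes the proof.
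\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For every data sequence, every set $S$ of tasks, every positive semidefinite $\Theta$ indexed by $S$ and every $F\in H_M$,
\[
R_S(F)\le6\epsilon n_S+\frac{\Lambda|S|}\epsilon
+19\norm{F}_{H_M}\Big(\Lambda\sum_{r\in S}\Theta_{rr}n_r+\frac{\Lambda^{5/2}}{\epsilon}\sum_{\substack{r,s\in S\\ r\ne s}}|\Theta_{rs}|\sqrt{n_r+n_s}\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Sum Lemma~\ref{le:regret} over $r\in S$ with $w=w_r$. Bound $\sum_r\inner{w_r,u_r}$ by Lemma~\ref{le:dual}, and the entries of $\rho$ by Lemma~\ref{le:gram}. The resulting bound is nonnegative, so the factor $1+\epsilon$ can be dropped.
\end{proof}

The diagonal term is the regret \eqref{eq:known} for a known output kernel, up to $\sqrt\Lambda$. The off-diagonal term is a weighted $\ell_1$-norm, which corresponds to the endpoint $p=1$ of the regularizers in \cite{JLHS15}. Its weights are of order $\sqrt{n_r}$ rather than $n_r$, and this is the source of the saving. The next statement expresses the guarantee in terms of the predictors.

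\begin{corollary}\label{co:groups}
Suppose that for $r\in S$ we have $w_r=\sum_{c=1}^Kb_{rc}f_c+\delta_r$, with $\norm{f_c}\le B$, $\sum_c|b_{rc}|\le1$ and $\norm{\delta_r}\le\Delta$. Then
\[
\sum_{r\in S}R_r(w_r)\le8\epsilon n_S+\frac{113\,\Gamma}\epsilon,\qquad
\Gamma=\Lambda KB^2+|S|\big(\Lambda+\Lambda\Delta^2+\Lambda^{5/3}B^{4/3}\big).
\]
\end{corollary}
\begin{proof}
All sums over $r$ range over $S$. We have $\sum_r\inner{w_r,u_r}\le B\sum_c\norm{\sum_rb_{rc}u_r}+\Delta\sum_r\norm{u_r}$. By Lemma~\ref{le:gram},
\[
\Big\|\sum_rb_{rc}u_r\Big\|^2\le225\Lambda\sum_rb_{rc}^2n_r+\frac{700\Lambda^{5/2}}\epsilon\Big(\sum_r|b_{rc}|\Big)\Big(\sum_r|b_{rc}|\sqrt{n_r}\Big).
\]
Take square roots, sum over $c$ using Cauchy--Schwarz, and use $\sum_r\sqrt{n_r}\le\sqrt{|S|n_S}$. This gives
\[
\sum_r\inner{w_r,u_r}\le15\sqrt{\Lambda n_S}\big(B\sqrt K+\Delta\sqrt{|S|}\big)+27(\epsilon n_S)^{1/4}\Big(\frac{\Lambda^{5/3}B^{4/3}|S|}\epsilon\Big)^{3/4}.
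\]
The first term is at most $\epsilon n_S+113\Lambda(KB^2+|S|\Delta^2)/\epsilon$. The second is at most $\epsilon n_S+81\Lambda^{5/3}B^{4/3}|S|/\epsilon$. Now apply Lemma~\ref{le:regret}.
\end{proof}

\paragraph{Examples}
\begin{itemize}
\item \emph{Sparse output kernels.} Let $\Theta_{rr}\le1$ and $\sum_{s\ne r}|\Theta_{rs}|\le g$ for all $r$. The off-diagonal sum in Theorem~\ref{th:main} is then at most $2g\sqrt{|S|n_S}$. The last step of the preceding proof gives
\[
R_S(F)\le8\epsilon n_S+\epsilon^{-1}\,\tilde O\big(\norm{F}_{H_M}^2+|S|+\norm{F}_{H_M}^{4/3}g^{2/3}|S|^{1/3}\big).
\]
For $1\le g\le\norm{F}_{H_M}/\sqrt{|S|}$ and tuned $\epsilon$, not knowing $\Theta$ costs only logarithmic factors.
\item \emph{Groups and dictionaries.} If $B\ge1$ and the $T$ tasks share $K$ predictors, Corollary~\ref{co:groups} with tuned $\epsilon$ gives regret $\tilde O\big(\sqrt{n(KB^2+TB^{4/3})}\big)$. The bound is unchanged if each task deviates from its group by up to $B^{2/3}$ in norm, or uses an $\ell_1$-bounded combination of $K$ unknown atoms as in \cite{MPR13}. The groups need not be separated.
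\item \emph{Outlier tasks.} The bounds hold for all $S$ simultaneously. Tasks outside $S$ may have adversarial data, and they affect the bound on $S$ only through $\log T$.
\end{itemize}

\section{Learning Algorithm}\label{sec:alg}

\begin{algorithm}[h]
\caption{Entrywise multi-task learning with whitened dual vectors}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} kernel $k$, number of tasks $T$, horizon $N$, parameter $\epsilon$
\STATE Set $u_r=0$, $q_r=1$ and $p_{\nu,\eta}=1$ for all $r,\nu,\eta$
\FOR{$i=1,2,\dots$}
\STATE Receive $(x_i,t_i)$, and compute $v_i$ by \eqref{eq:white} and the test values by \eqref{eq:tests}
\STATE Predict $\hat y_i$ by \eqref{eq:predict}, receive the label, and compute $\alpha_i$
\STATE Update the weights by \eqref{eq:update} and set $u_{t_i}\leftarrow u_{t_i}+\alpha_iv_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects the steps. A round of task $r$ involves at most $T+2n_r$ tests. For a linear kernel on $\R^d$, the inverse in \eqref{eq:white} is maintained by rank-one updates, and the round takes $O(d^2+(T+n_r)(d+\log N))$ arithmetic operations. For a general kernel, $v_i$ and $u_r$ are stored as coefficient vectors over $I_r$. The round then takes $O(n)$ kernel evaluations and $O(nn_r+(T+n_r)\log N)$ operations.

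The pair tests contribute $\sum_{s\ne r}\hat\Theta_{rs}\inner{u_s^{i-1},v_i}$ to $h_i$, where $\hat\Theta_{rs}$ is the sum of $\eta\,p_{\{r,s\},\eta}$ over the rates that $\sigma$ does not truncate. This is the form of the predictor in \cite{JLHS15}, with whitened inputs and with pairwise weights as in \cite{GW95}. The learned coefficients $\hat\Theta_{rs}$ are subject to no semidefinite constraint. Only the comparator $\Theta$ has to be positive semidefinite.

\paragraph{Special case: classification}
Use the hinge loss and $\epsilon=1/16$. Predict the sign of $\hat y_i$, and discard the round, leaving the state unchanged, if $y_i\hat y_i>0$. This version needs no knowledge of $K$, $B$ or $\Delta$.

\begin{theorem}\label{th:mistakes}
For every $S$ and all predictors as in Corollary~\ref{co:groups}, the number of mistakes on the tasks in $S$ is at most
\[
2\sum_{i:\,t_i\in S}\max\{0,1-y_i\inner{w_{t_i},\psi_i}\}+3616\,\Gamma .
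\]
In particular, if the tasks form $K$ groups, each separable with margin $1/B$, the algorithm makes $\tilde O(KB^2+TB^{4/3})$ mistakes.
\end{theorem}
\begin{proof}
The retained rounds form a run of Algorithm~\ref{alg}. They include all mistakes, and each has loss at least one. If $n_S$ counts those with $t_i\in S$, Corollary~\ref{co:groups} bounds $n_S$ by the hinge loss of the comparator plus $n_S/2+1808\,\Gamma$.
\end{proof}

\paragraph{Special case: independent samples}
Let each task have its own distribution, with risk $\mathcal R_r$, and draw $m$ examples per task independently. Run Algorithm~\ref{alg} on them in a fixed order. Let $\bar f_r$ be the average of the $m$ prediction functions used in the rounds of task $r$.

\begin{theorem}\label{th:batch}
For every nonempty $S$ and all predictors as in Corollary~\ref{co:groups},
\[
\frac1{|S|}\sum_{r\in S}\big(\E\,\mathcal R_r(\bar f_r)-\mathcal R_r(w_r)\big)\le8\epsilon+\frac{113\,\Gamma}{\epsilon m|S|}.
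\]
For groups of size $g$ and $B\ge1$, excess risk $9\epsilon$ is reached with $m=\tilde O((B^2/g+B^{4/3})/\epsilon^2)$ examples per task.
\end{theorem}
\begin{proof}
Each prediction function is independent of the example on which it is evaluated, so its expected loss equals its expected risk. Take expectations in Corollary~\ref{co:groups} and use the convexity of $\mathcal R_r$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first compare Theorem~\ref{th:batch} with regularized output kernel learning, and then turn to the exponent $4/3$.

\subsection{Entrywise and Spectral Regularizers}

Let $L$ be the hinge loss and $C,\lambda>0$. The estimator studied in \cite{JLHS15} solves
\begin{equation}\label{eq:okl}
\min_{\Theta\succeq0,\ F\in H_M}\ C\sum_iL(y_i,F(x_i,t_i))+\tfrac12\norm{F}_{H_M}^2+\lambda V(\Theta).
\end{equation}
We call $V$ \emph{entrywise} if $V(\Theta)=\sum_{r,s}\phi^*(\Theta_{rs})$, where $\phi$ is convex and is given on $\R$ by a power series with nonnegative coefficients. For such $V$, Theorem~6 of \cite{JLHS15} states that $\sup_{\Theta\succeq0}\inner{\Theta,\rho}-V(\Theta)=\sum_{r,s}\phi(\rho_{rs})$ whenever $\rho\succeq0$. We call $V$ \emph{spectral} if it is convex, has values in $\R\cup\{\infty\}$, and depends only on the eigenvalues of $\Theta$. This includes the trace constraint of \cite{ZY10} and the Frobenius penalty of \cite{DOGP11}.

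\begin{theorem}\label{th:convex}
Let $d$ be a power of two, $K$ a multiple of $2d$, and $T=Kg$. Put $\theta=\log g/\log T$ and $\kappa=2d^{\theta/2}+\sqrt{6\ln T}$. There are $T$ tasks in $K$ groups of size $g$, each group having a linear predictor of norm $B=\sqrt d$ and zero hinge risk, with the following property. For every sample with at most $m$ examples per task, every entrywise or spectral $V$, and all $C,\lambda>0$, every minimizer of \eqref{eq:okl} with finite objective has average hinge risk at least $1-\sqrt{\kappa m/d}$.
\end{theorem}
\begin{proof}
The input of each task is a uniformly random standard basis vector of $\R^d$, and its label is $\inner{w_r^*,x}$, where $w_r^*\in\{\pm1\}^d$. To choose the $K$ predictors, multiply the rows of a Hadamard matrix entrywise by each of $K/(2d)$ independent random sign vectors, and include the negatives. By Hoeffding's inequality and a union bound, there is a choice such that each task $r$ satisfies $|\inner{w_r^*,w_s^*}|\le\sqrt{6d\ln T}$ for all but at most $2g$ tasks $s$. The matrix $W^*$ with columns $w_r^*$ satisfies $W^*W^{*\top}=T\,\mathrm{Id}$.

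For $W\in\R^{d\times T}$ let $\Omega(W)$ be the infimum over $\Theta$ of the last two terms of \eqref{eq:okl}, where the norm is infinite if $F\notin H_M$. This function is convex, because $\norm{F}_{H_M}^2$ is jointly convex in $(W,\Theta)$ \cite{AEP08}. Its conjugate is
\[
\Omega^*(U)=\Psi(U^\top U),\qquad \Psi(\rho)=\sup_{\Theta\succeq0}\ \tfrac12\inner{\Theta,\rho}-\lambda V(\Theta).
\]
Let $(\hat\Theta,\hat W)$ be a minimizer. The loss term is finite and convex, so the optimality condition provides $U\in\partial\Omega(\hat W)$ with columns $u_r=\sum_{i\in I_r}\beta_iy_ix_i$, where $\beta_i\ge0$, and $\beta_i=0$ if $y_i\inner{\hat w_r,x_i}>1$. Equal inputs within a task have equal labels, and $u_r$ has at most $m$ nonzero entries. With $\bar u=\frac1T\sum_r\norm{u_r}$ we obtain
\begin{equation}\label{eq:kkt}
\Omega(\hat W)+\Omega^*(U)=\inner{\hat W,U}\le\sum_i\beta_i=\sum_r\norm{u_r}_1\le\sqrt m\,T\bar u .
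\end{equation}
If $U=0$, then $\Omega(\hat W)\le\Omega(0)\le\lambda V(\hat\Theta)$, so $\hat W=0$ and the risk is one. Otherwise put $Z=\bar u(\kappa d)^{-1/2}W^*$, with columns $z_r$. We claim that $\Omega^*(Z)\le\Omega^*(U)$.

For entrywise $V$ it suffices to show $\sum_{r,s}\inner{z_r,z_s}^l\le\sum_{r,s}\inner{u_r,u_s}^l$ for all $l\ge1$. For odd $l$ the left side vanishes by symmetry, and the right side equals $\norm{\sum_ru_r^{\otimes l}}^2\ge0$. For even $l$ put $A_l=\max\{T,T^2d^{-l/2}\}$. The right side is the squared Frobenius norm of the Gram matrix of the vectors $u_r^{\otimes l/2}$. This matrix has rank at most $\min\{T,d^{l/2}\}$ and trace at least $T\bar u^l$, so the right side is at least $A_l\bar u^{2l}$. Since $Tg=T^{1-\theta}(T^2d^{-l/2})^\theta d^{\theta l/2}\le A_ld^{\theta l/2}$, the left side is at most
\[
\frac{\bar u^{2l}}{\kappa^l}\Big(2Tg+T^2\Big(\frac{6\ln T}d\Big)^{l/2}\Big)\le A_l\bar u^{2l}\,\frac{2d^{\theta l/2}+(6\ln T)^{l/2}}{\kappa^l}\le A_l\bar u^{2l}.
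\]
For spectral $V$, the function $\Psi$ is convex, orthogonally invariant and monotone in the semidefinite order. The $d$ largest eigenvalues of $U^\top U$ sum to at least $T\bar u^2$, and the others vanish. Replacing those $d$ by their mean does not increase $\Psi$. The matrix $Z^\top Z$ has $d$ eigenvalues equal to $T\bar u^2/(\kappa d)$ and the others vanish, so monotonicity proves the claim.

The Fenchel--Young inequality, the claim and \eqref{eq:kkt} give $\inner{\hat W,Z}\le\sqrt m\,T\bar u$, that is, $\inner{\hat W,W^*}\le T\sqrt{\kappa md}$. The average hinge risk is at least $1-\inner{\hat W,W^*}/(Td)$.
\end{proof}

Take $g=d$ and $T=d^j$ for a fixed integer $j\ge3$. However it is tuned, \eqref{eq:okl} then needs $m\gtrsim B^{2-1/j}$ examples per task to reach hinge risk $1/2$. By Theorem~\ref{th:batch}, $\tilde O(B^{4/3})$ suffice for Algorithm~\ref{alg}.

\subsection{The Exponent $4/3$}

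For orthonormal inputs the cost per task is only $\tilde O(B)$ \cite{GW95}. The following example indicates that general inputs are harder. It uses a hidden direction as in \cite{DKS17}.

Let $d\ge16$ and $\beta=d^{-1/4}$. For a unit vector $w\in\R^d$ let $P_w$ be the law of $z=\xi w+z^\perp$, where $\xi$ is uniform on $[\beta,2\beta]$ and $z^\perp$ is an independent standard Gaussian vector in $w^\perp$. For a random sign $y$, the input $yz/(2\sqrt d)$ with label $y$ has margin at least $d^{-3/4}/2$. Hence $B$ is of order $d^{3/4}$, and $d$ is of order $B^{4/3}$.

A \emph{block} consists of $m$ vectors and represents one task. Under $\PP_0$ we observe $T_0$ blocks of independent standard Gaussian vectors. Under $\PP_1$ we draw $w$ uniformly from the sphere, and replace a uniformly random set of $g$ blocks by independent samples from $P_w^{\otimes m}$. We call these blocks planted. A statistic has \emph{task degree} $D$ if it is a sum of functions in $L^2(\PP_0)$, each depending on at most $D$ blocks; compare the samplewise degree of \cite{BBHLS21}. These functions need not be efficiently computable.

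\begin{theorem}\label{th:degree}
There is an absolute constant $c_0$ such that the following hold if $mD\le d/16$ and $T_0\ge g^2$.
\begin{enumerate}
\item[(a)] The $\chi^2$-divergence of $\E_wP_w^{\otimes mD}$ from the standard Gaussian law is at most $c_0mD/d$.
\item[(b)] Every $f$ of task degree $D$ satisfies $(\E_{\PP_1}f-\E_{\PP_0}f)^2\le(2c_0mD/d)\operatorname{Var}_{\PP_0}f$.
\end{enumerate}
\end{theorem}
\begin{proof}
The density of $P_w$ with respect to the standard Gaussian is a bounded function $\ell_w(z)$ of $\inner{w,z}$. Its coefficients in the orthonormal Hermite polynomials $\mathrm{h}_l$ are $\gamma_l=\E\,\mathrm{h}_l(\xi)$. Hence $\E[\ell_w\ell_{w'}]=G(\inner{w,w'})$, where $G(t)=\sum_l\gamma_l^2t^l$. We have $\gamma_0=1$ and $\gamma_1^2\le3/\sqrt d$. Cram\'er's inequality $|\mathrm{h}_l(x)|\le1.09\,e^{x^2/4}$ \cite[22.14.17]{AS64} and $\xi\le1$ give $\gamma_l^2\le2$ for all $l$. So for $0\le t<1$,
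\[
G(t)\le1+\frac{3t}{\sqrt d}+\frac{4t^2}{1-t^2}\le e^{3t/\sqrt d}(1-t^2)^{-4}.
\]
For independent uniform $w,w'$, the overlap $\tau=\inner{w,w'}$ has density at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. Since $(d-3)/2-d/4\ge d/8$,
\[
\E\,G(|\tau|)^{d/16}\le\sqrt d\int_{-1}^1e^{3\sqrt d|t|/16-dt^2/8}\,dt\le\int_\R e^{3|x|/16-x^2/8}\,dx=:c_1 .
\]
Jensen's inequality now gives, with $c_0=16c_1$,
\begin{equation}\label{eq:overlap}
\E\,G(|\tau|)^{mD}-1\le c_1^{16mD/d}-1\le c_0mD/d .
\end{equation}
The divergence in (a) equals $\E\,G(\tau)^{mD}-1$, so (a) follows.

Let $\ell_{w,r}$ be the product of $\ell_w$ over block $r$, and let $\pi_j\le(g/T_0)^j$ be the probability that $j$ given blocks are all planted. Then
\[
\frac{d\PP_1}{d\PP_0}=\sum_{A\subseteq\{1,\dots,T_0\}}\pi_{|A|}\,\E_w\prod_{r\in A}(\ell_{w,r}-1).
\]
These terms are orthogonal in $L^2(\PP_0)$, and those with $|A|>D$ are orthogonal to $f$. By Cauchy--Schwarz, $(\E_{\PP_1}f-\E_{\PP_0}f)^2$ is at most $\operatorname{Var}_{\PP_0}f$ times
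\[
\sum_{j=1}^D\binom{T_0}j\pi_j^2\,\E\big(G(\tau)^m-1\big)^j\le\sum_{j=1}^D\frac1{j!}\,\E\big(G(|\tau|)^m-1\big)^j .
\]
Here we used $T_0\ge g^2$ and that the power series $G^m-1$ has nonnegative coefficients. As $(X-1)^j\le X^D-1$ for $X\ge1$ and $1\le j\le D$, (b) follows from \eqref{eq:overlap}.
\end{proof}

By (a), the data of two tasks from one group and the data of two tasks from independent groups are within $O(\sqrt{m/d})$ in total variation. With $m=o(B^{4/3})$, no rule that computes $\Theta_{rs}$ from the data of $r$ and $s$ can tell these cases apart. By (b), for $m=d^{1-\delta}$ even task degree $o(d^\delta)$ does not reveal the group. This is our evidence for the following assumption.

\medskip\noindent\textbf{Hypothesis H.} \emph{For every $\delta\in(0,1)$ and integer $c\ge1$ there is an integer $c'\ge2c$ with the following property. For $m=\lfloor d^{1-\delta}\rfloor$, $g=d^c$ and $T_0=d^{c'}$, no randomized polynomial-time algorithm distinguishes $\PP_0$ from $\PP_1$ with error probability tending to zero.}

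\medskip
A learner promises a small total number of mistakes, whereas $\PP_1$ contains only one small group. We hide this group among simulated ones, an idea used for planted colorings in \cite{KVWX23}.

\begin{theorem}\label{th:hard}
Assume Hypothesis H, and let $a>0$ and $0<b<4/3$. No randomized polynomial-time learner, even if it is told $n$, $T$, $K$ and $B$, makes at most $(KB^a+TB^b)\operatorname{polylog}(nT)$ expected mistakes on all sequences whose tasks form at most $K$ groups, each separable with margin $1/B$.
\end{theorem}
\begin{proof}
Suppose there is such a learner. Choose $0<\delta<1-3b/4$ and an integer $c\ge3a/4$, and take $c'$ from the hypothesis. Given the $T_0$ observed blocks, simulate $T_0$ further groups of $g$ planted blocks, each group with its own independent direction. Shuffle all $T=T_0(g+1)$ blocks and present them in order, one task per block, so that $n=mT$. Turn the $i$-th vector $z_i$ into an example with an independent random label $y_i$ and input
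\[
x_i=\tfrac1{\sqrt2}\big(y_iz_i/(2\sqrt d),\ e_i\big)\in\R^{d+n},
\]
where $e_i$ is a standard basis vector and $z_i$ is replaced by zero if $\norm{z_i}>2\sqrt d$. Run the learner with $K=2T_0$ and $B=3d^{3/4}$. Answer $\PP_1$ if and only if it makes at most $m/4$ mistakes on some observed block.

Under $\PP_0$ the observed vectors are independent and symmetric. Each of their labels is therefore independent of its input and of the past. By Hoeffding's inequality we answer $\PP_1$ with probability at most $T_0e^{-m/8}=o(1)$.

Under $\PP_1$ no vector is replaced, except with probability $e^{-\Omega(d)}$. If none is, a planted group with direction $w$ has zero hinge loss under the predictor $(Bw,0)$. Every other task $r$ has zero hinge loss under $(0,\sqrt2\sum_{i\in I_r}y_ie_i)$, which has norm $\sqrt{2m}\le B$. There are thus at most $2T_0$ groups, and the learner's guarantee applies. The $T_0+1$ planted groups are exchangeable, so the expected number of mistakes on the observed one is at most
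\[
\frac{\big(2T_0B^a+T_0(g+1)B^b\big)\operatorname{polylog}d+o(1)}{T_0+1}=o(gm).
\]
By Markov's inequality, with probability $1-o(1)$ one of its $g$ blocks has at most $m/4$ mistakes. This contradicts Hypothesis H.
\end{proof}

\section{Conclusion}

An entrywise polynomial-time method can compete with every sparse output kernel, with no assumption on how the inputs are distributed. The key step is that whitening a task sequentially amounts to reweighting its examples, with weights that the learner controls. For tasks in unknown groups, the cost of each additional task falls from $B^2$ to $\tilde O(B^{4/3})$, a guarantee that entrywise and spectral regularization do not match in hinge risk. The exponent is optimal under Hypothesis H. It remains open to derive this hypothesis from a standard assumption, and to determine the optimal joint dependence on $B$ and the accuracy $\epsilon$.

\end{document}
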